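\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\Prox{{\rm Prox}}
\newcommand\lo{\underline{\lambda}}
\newcommand\hi{\overline{\lambda}}

\title{A Sharp Complexity Threshold for Support Identification by the Proximal Gradient Method in $\ell_p$-Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the proximal-gradient method, started at zero, for least squares with the penalty $\rho\|x\|_p^p$, where $p\in(0,1)$ is a fixed rational number. The method is known to settle on a support after finitely many steps, and we determine how hard it is to tell which one. Suppose that the step size times the Hessian of the least-squares term has its spectrum in a fixed interval $[\lo,\hi]$, with $0<\lo<\hi<1$, and that the final support is unaffected by errors below a tolerance given in binary. Then this support can be computed in polynomial time if $\lo>p/2$, whereas deciding whether it contains a given index is PSPACE-complete if $\lo<p/2$. In the second case it is also PSPACE-hard to decide whether the exact iteration converges to the global minimizer, even for nearly orthogonal designs with a unique global minimizer supported on three known coordinates. The proof rests on a simulation theorem. With polynomial overhead, gradient flows of cubic polynomials reproduce, for exponential time and up to an exponentially small defect, every polynomial differential equation of fixed degree whose approximate solutions stay in a given ball.

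\medskip
\noindent{\small\emph{Keywords}: Nonconvex regularization; Proximal gradient algorithms; Support identification; PSPACE-completeness; Gradient flows}

\medskip
\noindent{\bf Mathematics Subject Classification:} 90C26; 90C60; 68Q17.
\end{abstract}

\section{Introduction}

Least squares with the power penalty $\|x\|_p^p$, $0<p<1$, is a standard nonconvex model for sparse recovery, and the proximal-gradient method is a standard way to treat it \cite{XCXZ,ZLX}. The qualitative behavior of the method is well understood. Brito, Lara and Yuan \cite{BLY}, following \cite{ABS,ZLX}, show that the support becomes constant after finitely many steps and that the iterates converge to a critical point. They also bound the distance to global minimizers, and they point out that these facts fall short of global sparse recovery. Two questions remain. Which support does the method select? Can one recognize the instances on which it reaches a global minimizer?

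For a strongly convex loss with an $\ell_1$ penalty, the limit is the unique minimizer, and the identification time is bounded in \cite{NSH} under a nondegeneracy condition. For $p<1$, an eventual linear rate is known under a lower bound on the step size \cite{ZLX}, and also whenever the limit is a local minimizer \cite{HLMY}. Global minimization is strongly NP-hard \cite{CGWY}, but this says nothing about the point that a local method selects. Predicting the course of a given method is known to be PSPACE-hard for the simplex method \cite{FS}, the $k$-means method \cite{RW} and online gradient descent \cite{CRW}. We know of no such result for a thresholding method.

We analyze the iteration
\begin{equation}\label{eq:pg}
 x_1=0,\qquad x_{k+1}\in\Prox_{\beta h}\bigl(x_k-\beta\nabla g(x_k)\bigr)
\end{equation}
for the objective
\[
 F=g+h,\qquad g(x)=\|Ax-b\|^2,\qquad h(x)=\rho\|x\|_p^p.
\]
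The weighted iteration of \cite{BLY} has this form, with step $\kappa\beta$ and weight $\rho/\kappa$. We write $\mu$ and $L$ for the least and the largest eigenvalue of $\nabla^2g=2A^\top A$.

Our first main result, Theorem~\ref{thm:main}, locates a complexity threshold at $\beta\mu=p/2$. We fix a rational $p$ and bounds $0<\lo<\hi<1$, require $\lo\leq\beta\mu\leq\beta L\leq\hi$, and consider instances whose final support is stable under errors of a prescribed size. If $\lo>p/2$, this support can be computed in polynomial time. If $\lo<p/2$, determining it is PSPACE-complete, however short the interval $[\lo,\hi]$ is. In the hard instances the global minimizer is unique and has support $\{1,2,3\}$, and the method either converges to it or ends on the support $\{1,2\}$. Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, no efficiently verifiable certificate characterizes convergence to the global minimizer, even for designs with condition number arbitrarily close to one. The polynomial side uses the contraction that underlies the step-size condition of \cite{ZLX}. The main contribution is the hardness side, which shows that this condition marks the boundary of tractability.

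The usual places to store a computation are not available here. In this range of parameters the support changes only polynomially often (Proposition~\ref{prop:bounds}), and each sign pattern carries at most one local minimizer \cite[proof of Corollary~3.3]{HLMY}. The computation must therefore run inside one orthant, without stable equilibria to hold its bits. Our second main result, Theorem~\ref{thm:cubic}, makes this possible. It shows that gradient flows of cubic polynomials simulate polynomial differential equations of any fixed degree for exponential time, provided that their approximate solutions stay in a given ball. The equations may be periodic or chaotic, although the local minimizers of a cubic always form a convex set \cite{AZ}. Below the threshold, every cubic gradient flow can in turn be reproduced by \eqref{eq:pg} near an inflection point of the objective.

The closest precedent is the work of \v{S}\'{\i}ma and Orponen \cite{SO}, who simulate polynomial-space machines by continuous-time symmetric Hopfield networks. We take from them the idea of a heavy clock that drives a light simulator. Their networks store bits in saturated units, which our setting lacks. We also use the two-register scheme of \cite{Bra,GCB}, the generation of commutators by rapid oscillation \cite{KJ}, repeated squaring as in Nesterov's Chebyshev--Rosenbrock function \cite{Jar}, and geometrically decreasing weights as in reductions for local search (see \cite{FGHS}).

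Section~\ref{sec:02} fixes the notation and the decision problem. Section~\ref{sec:03} treats cubic gradient flows. Section~\ref{sec:04} applies them to regularized least squares and proves the threshold, and Section~\ref{sec:05} concludes.

\section{Preliminaries and Basic Definitions}\label{sec:02}

A norm without a subscript is the Euclidean or the spectral norm, and $\one$ is the vector of ones. Scalar functions act on vectors coordinatewise; for example, $u^2=(u_i^2)_i$. We put
\[
 G=2\beta A^\top A,\qquad c=2\beta A^\top b,\qquad \varrho=\beta\rho,
\]
and
\[
 Y(x)=x-Gx+c,\qquad
 \Phi(x)=\tfrac12\langle Gx,x\rangle-\langle c,x\rangle+\varrho\|x\|_p^p .
\]
Then $\Phi=\beta F-\beta\|b\|^2$, and \eqref{eq:pg} reads $x_{k+1}\in\Prox(Y(x_k))$, where $\Prox(y)$ is the set of minimizers of $\varrho\|x\|_p^p+\frac12\|x-y\|^2$ over $x\in\R^n$. We call $Y(x_k)$ the \emph{input} of the $k$th step.

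Every rational triple $(G,c,\varrho)$ with $G\succ0$ and $\varrho>0$ comes from rational data $(A,b,\rho)$ that can be computed in polynomial time, for any rational $\beta>0$. Indeed, symmetric Gaussian elimination gives $G/(2\beta)=\sum_id_il_il_i^\top$ with rational $l_i$ and $d_i>0$. Write each $d_i$ as an integer divided by a square, and expand that integer in binary. Every power of two is a square or the sum of two equal squares. This gives the rows of $A$, and we take $b=AG^{-1}c$ and $\rho=\varrho/\beta$. We may therefore describe an instance by $\varrho$ and the affine map $Y$.

We next recall the scalar thresholding rule (see \cite{BLY,ZLX}). For $t,\theta>0$, set
\[
 a=[2\varrho(1-p)]^{1/(2-p)},\qquad J(t)=t+\varrho pt^{p-1},\qquad
 \tau_\theta=\min_{t>0}\Bigl(\frac{\theta t}2+\varrho t^{p-1}\Bigr),
\]
and write $\tau=\tau_1$. Direct computation gives
\begin{equation}\label{eq:J}
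 \tau=J(a)=\frac{2-p}{2(1-p)}\,a,\qquad
 \tau_\theta=\theta^{\frac{1-p}{2-p}}\tau,\qquad
 1-\frac p2\leq J'<1\ \text{ on }[a,\infty).
\end{equation}
The function $J$ is convex on $(0,\infty)$. We denote by $J^{-1}:[\tau,\infty)\to[a,\infty)$ the inverse of its restriction to $[a,\infty)$.

\begin{lemma}[Thresholding]\label{lem:prox}
The function $t\mapsto\frac\theta2t^2-yt+\varrho|t|^p$ has zero as its only minimizer if $|y|<\tau_\theta$, and has only positive minimizers if $y>\tau_\theta$. In dimension one,
\[
 \Prox(y)=\begin{cases}\{0\},&|y|<\tau,\\ \{0,\operatorname{sign}(y)a\},&|y|=\tau,\\
 \{\operatorname{sign}(y)J^{-1}(|y|)\},&|y|>\tau.\end{cases}
\]
In particular, $|t-y|\leq\tau$ for every $t\in\Prox(y)$.
\end{lemma}

\begin{proof}
Dividing the function by $|t|$ shows that zero is a minimizer exactly when $|y|\leq\tau_\theta$, and the only one exactly when $|y|<\tau_\theta$. A nonzero minimizer $t$ has the sign of $y$. For $\theta=1$ it satisfies $J(|t|)=|y|$, so its value is $\varrho(1-p)|t|^p-t^2/2$. This value is nonpositive only if $|t|\geq a$. The remaining assertions follow from \eqref{eq:J}.
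\end{proof}

\begin{definition}\label{def:run}
An \emph{$\varepsilon$-run} is a sequence with $x_1=0$ and
\[
 x_{k+1}\in\Prox\bigl(Y(x_k)+e_k\bigr),\qquad \|e_k\|\leq\varepsilon .
\]
A $0$-run is called \emph{exact}. A set $S$ is the \emph{$\varepsilon$-stable support} of the instance if every $\varepsilon$-run satisfies $\operatorname{supp}(x_k)=S$ for all sufficiently large $k$.
\end{definition}

Fix rational numbers $p\in(0,1)$ and $0<\lo<\hi<1$. Our standing hypothesis on an instance is
\begin{equation}
 \lo I\preceq G\preceq\hi I,\qquad\text{that is,}\qquad \lo\leq\beta\mu\leq\beta L\leq\hi. \tag{H}
\end{equation}

\begin{definition}\label{def:problem}
The promise problem \textsc{Support}$(p,\lo,\hi)$ has as input rational data $(A,b,\rho,\beta)$ satisfying (H), a rational $\varepsilon>0$ and an index $i$, all written in binary. The promise is that an $\varepsilon$-stable support $S$ exists. The question is whether $i\in S$.
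\end{definition}

The promise excludes instances whose answer depends on the selection of a proximal minimizer or on arbitrarily small rounding errors.

We use the following convention on sizes. Each reduction chooses a bounded number of parameters in turn, each sufficiently large or sufficiently small. In an estimate involving one of them, the constant in $O(\cdot)$ may depend on everything fixed earlier, but not on that parameter or on later ones. These constants come from bounds on the earlier data, on their reciprocals, and on derivatives over given balls. They are at most exponential in a fixed polynomial of the input size. Hence every parameter can be chosen with polynomial bit length.

\section{Gradient Flows of Cubic Polynomials}\label{sec:03}

We work with approximate solutions throughout, so that one simulation can be composed with another.

\begin{definition}\label{def:system}
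A \emph{system} is a tuple $(f,y_0,T,R,\delta)$ of rational data, where $f:\R^d\to\R^d$ is a polynomial map, $y_0\in\R^d$, $T,R\geq1$ and $0<\delta\leq1$. A \emph{$\delta$-solution} is a Lipschitz path $y:[0,T']\to\R^d$, with $0\leq T'\leq T$, such that
\[
 \|y(0)-y_0\|\leq\delta,\qquad \|\dot y(t)-f(y(t))\|\leq\delta\quad\text{for almost every }t.
\]
The system is \emph{confined} if every $\delta$-solution satisfies $\|y(t)\|\leq R$ on its domain. We call $\delta$ the \emph{tolerance}.
\end{definition}

Since the data are written in binary, $T$, $R$ and $1/\delta$ may be exponential in the size of the system.

\begin{lemma}[Tracking]\label{lem:track}
Let $q$ be a $K$-Lipschitz path, let $\Lambda>0$, and let a Lipschitz path $w$ satisfy $\dot w=\Lambda(q-w+e)$ almost everywhere. If $\|e(t)\|\leq\epsilon$ and $\|w(0)-q(0)\|\leq\epsilon$, then $\|w(t)-q(t)\|\leq\epsilon+K/\Lambda$ for all $t$.
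\end{lemma}

\begin{proof}
The difference $z=w-q$ solves $\dot z=-\Lambda z+\Lambda(e-\dot q/\Lambda)$. Variation of constants gives $\|z(t)\|\leq e^{-\Lambda t}\epsilon+(1-e^{-\Lambda t})(\epsilon+K/\Lambda)$.
\end{proof}

\begin{theorem}[Simulation by a cubic gradient flow]\label{thm:cubic}
Fix $D\geq2$. Given a confined system $(f,y_0,T,R,\delta)$ of degree at most $D$, one can compute in polynomial time a polynomial $\Psi$ of degree at most three, a confined system $(-\nabla\Psi,0,T,R',\delta')$ and a rational affine map $\Pi$ with $\Pi(0)=y_0$, which have the following property. For every $\delta'$-solution $\xi$ of the new system there is a $\delta$-solution $y$ of the given system, with the same domain, such that
\[
 \|\Pi(\xi(t))-y(t)\|\leq\delta\qquad\text{for all }t.
\]
\end{theorem}

\begin{proof}
We transform the system in five steps. Each step uses the same continuity argument, which we describe once. We fix in advance a ball for the variables being estimated, independently of the new parameter, and work up to the first exit from it. The estimates produce an approximate solution of the preceding system. Confinement of that system then keeps the variables strictly inside the ball. Thus no exit occurs, and the new system is confined.

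\medskip
\noindent\emph{Step 1: reduction to degree two.}
For every multi-index $\alpha$ with $2\leq|\alpha|\leq D$, introduce a variable $w_\alpha$ with initial value $y_0^\alpha$, and choose $i=i(\alpha)$ with $\alpha_i>0$. For the unit multi-indices put $w_{e_i}=y_i$. Let $\widetilde f(y,w)$ be the affine map obtained from $f$ by replacing each nonconstant monomial $y^\alpha$ by $w_\alpha$. Consider
\[
 \dot y=\widetilde f(y,w),\qquad \dot w_\alpha=\Lambda_1(y_iw_{\alpha-e_i}-w_\alpha)
\]
with tolerance $1/\Lambda_1$. On a fixed ball $\dot y=O(1)$, so every $y^\alpha$ is $O(1)$-Lipschitz in time. Lemma~\ref{lem:track} and induction on $|\alpha|$ give $w_\alpha=y^\alpha+O(1/\Lambda_1)$. Hence $\dot y=f(y)+O(1/\Lambda_1)$. For large $\Lambda_1$, the path $y$ is a $\delta$-solution, so $\|y\|\leq R$ and $|w_\alpha|\leq R^D+1$.

\medskip
\noindent\emph{Step 2: making the nonlinear part a gradient.}
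Write the quadratic system of Step~1 again as $\dot y=f(y)$. Add a copy $z$ of $y$, with the same initial value, and consider
\[
 \dot y=f(z),\qquad \dot z=f'(z)^\top y+\Lambda_2(y-z)
\]
with tolerance $1/\Lambda_2$, where $f'$ is the Jacobian. Lemma~\ref{lem:track} gives $z=y+O(1/\Lambda_2)$, so $\dot y=f(y)+O(1/\Lambda_2)$. For large $\Lambda_2$, the path $y$ solves the system of Step~1 within its tolerance.

The new field is the gradient of the cubic $\langle y,f(z)\rangle$ plus a linear field. We absorb the symmetric part of the linear field into the cubic. With $Z=(y,z)$, the system becomes
\begin{equation}\label{eq:skew}
 \dot Z=\nabla\Theta(Z)+SZ,\qquad \deg\Theta\leq3,\quad S^\top=-S.
\end{equation}

\medskip
\noindent\emph{Step 3: replacing the skew part by symmetric oscillation.}
Let $B_1=\operatorname{Diag}(1,2,3,\ldots)$. Let $B_2$ have zero diagonal and off-diagonal entries $2S_{ij}/(j-i)$. Both matrices are symmetric, and $B_2B_1-B_1B_2=2S$. Put
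\[
 C(\varphi)=B_1\cos\varphi+B_2\sin\varphi,\qquad U(\varphi)=B_1\sin\varphi-B_2\cos\varphi .
\]
Then $U'=C$, and the mean of $CU$ over a period is $S$. Thus $W(\varphi)=\int_0^\varphi(CU-S)$ is periodic. For a large integer $\nu$, consider the time-dependent equation
\begin{equation}\label{eq:osc}
 \dot V=\nabla\Theta(V)+\nu\,C(\nu^2t)V,
\end{equation}
with the initial point of \eqref{eq:skew} and tolerance $1/\nu$. Set
\[
 \Xi(t)=I+\nu^{-1}U(\nu^2t)+\nu^{-2}W(\nu^2t)=I+O(1/\nu).
\]
Since $\dot\Xi=\nu C+CU-S$, we have $\nu C\Xi-\dot\Xi=S+\nu^{-1}CW$. For an approximate solution $V$ of \eqref{eq:osc}, the path $Z=\Xi^{-1}V$ therefore satisfies
\[
 \Xi\dot Z=\nabla\Theta(\Xi Z)+(S+\nu^{-1}CW)Z+O(1/\nu).
\]
Consequently, $\dot Z=\nabla\Theta(Z)+SZ+O(1/\nu)$ and $Z=V+O(1/\nu)$. For large $\nu$, the path $Z$ solves \eqref{eq:skew} within its tolerance, and $\|Z-V\|\leq\delta$.

\medskip
\noindent\emph{Step 4: generating the oscillation.}
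Choose $m$ with $2^m\geq(\nu^2T)^2$, and define the complex paths
\[
 q_j(t)=\bigl(1+\mathrm i\,2^{-m}\nu^2t\bigr)^{2^j},\qquad 0\leq j\leq m.
\]
On $[0,T]$ we have $|q_j|\leq\exp(2^{-m-1}\nu^4T^2)\leq2$ and $|\dot q_j|\leq2\nu^2$. The inequality $|1+\mathrm i\varphi-e^{\mathrm i\varphi}|\leq\varphi^2/2$ also gives
\begin{equation}\label{eq:clock}
 |q_m(t)-e^{\mathrm i\nu^2t}|\leq2^{-m}\nu^4T^2 .
\end{equation}
Introduce a real variable $s$ with initial value $0$ and complex variables $\zeta_1,\ldots,\zeta_m$ with initial value $1$. Abbreviate $\zeta_0=1+\mathrm i\,2^{-m}\nu^2s$, and consider
\begin{equation}\label{eq:tri}
 \begin{aligned}
 \dot s&=1,\qquad \dot\zeta_j=\Lambda_3(\zeta_{j-1}^2-\zeta_j)\quad(1\leq j\leq m),\\
 \dot V&=\nabla\Theta(V)+\nu\,(B_1\operatorname{Re}\zeta_m+B_2\operatorname{Im}\zeta_m)V,
 \end{aligned}
\end{equation}
with tolerance $1/\Lambda_3$. Let $\epsilon_j=\sup_t|\zeta_j(t)-q_j(t)|$. Then $\epsilon_0\leq2/\Lambda_3$. If $\epsilon_{j-1}\leq1$, Lemma~\ref{lem:track} gives
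\[
 \epsilon_j\leq5\epsilon_{j-1}+(1+2\nu^2)/\Lambda_3 .
\]
Hence every $\epsilon_j$ is $O(5^m/\Lambda_3)$ when $\Lambda_3$ is large. We first take $2^m$ large in \eqref{eq:clock}, and then take $\Lambda_3$ large. The path $V$ then solves \eqref{eq:osc} within its tolerance, while $|\zeta_j|\leq3$ and $|s|\leq T+1$. The number $m$ is polynomial in the input size.

\medskip
\noindent\emph{Step 5: merging the potentials.}
Identify $\mathbb C$ with $\R^2$, and group the variables into the blocks $X_0=s$, $X_j=\zeta_j$ for $1\leq j\leq m$, and $X_{m+1}=V$. Then \eqref{eq:tri} has the triangular form $\dot X_j=\nabla_{X_j}\Theta_j(X_0,\ldots,X_j)$, where
\begin{gather*}
 \Theta_0=s,\qquad
 \Theta_j=\Lambda_3\Bigl(\operatorname{Re}\bigl(\overline{\zeta_j}\,\zeta_{j-1}^2\bigr)-\tfrac12|\zeta_j|^2\Bigr)\quad(1\leq j\leq m),\\
 \Theta_{m+1}=\Theta(V)+\tfrac\nu2\bigl\langle V,(B_1\operatorname{Re}\zeta_m+B_2\operatorname{Im}\zeta_m)V\bigr\rangle .
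\end{gather*}
All these polynomials have degree at most three. Let $X^0$ be the initial point. For a small rational $\theta>0$, define
\[
 \xi_j=\theta^j(X_j-X_j^0),\qquad \Psi(\xi)=-\sum_{j=0}^{m+1}\theta^{2j}\Theta_j(X),\qquad \delta'=\theta^{m+2}.
\]
For a $\delta'$-solution of $\dot\xi=-\nabla\Psi(\xi)$ we have $X(0)=X^0+O(\theta)$. While $X$ stays in a fixed ball, we also have
\[
 \dot X_j=\sum_{i\geq j}\theta^{2(i-j)}\nabla_{X_j}\Theta_i+O(\theta)=\nabla_{X_j}\Theta_j+O(\theta).
\]
For small $\theta$, the path $X$ thus solves \eqref{eq:tri} within its tolerance. This bounds $X$, and hence $\xi$.

Finally, let $\Pi(\xi)$ consist of the coordinates of $V=X_{m+1}^0+\theta^{-m-1}\xi_{m+1}$ that correspond to the original variables. Let $y$ consist of the same coordinates of $Z=\Xi^{-1}V$. Reading the five steps backwards proves the assertion.
\end{proof}

\subsection{Polynomial-Space Computations}

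Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space and halts with its head on the first cell. For an input word, put $\iota=1$ if the machine accepts and $\iota=-1$ if it rejects.

\begin{proposition}\label{prop:machine}
From an input word one can compute in polynomial time a confined system $(-\nabla\Psi,0,T,R,\delta)$, with $\deg\Psi\leq3$, and a rational vector $o$ such that:
\begin{enumerate}
\item[$(a)$] every $\delta$-solution satisfies $\iota\langle o,\xi(t)\rangle\geq-1/4$ on its domain;
\item[$(b)$] every $\delta$-solution defined on $[0,T]$ satisfies $\iota\langle o,\xi(t)\rangle\geq3/4$ for some $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Encode each tape cell, together with the state if the head is there, by a bounded number of bits. Let a halting configuration be its own successor. This gives an initial string $\omega_0\in\{0,1\}^\ell$ and a transition map $\Gamma:\{0,1\}^\ell\to\{0,1\}^\ell$. Each output bit of $\Gamma$ depends on at most $\ell_0$ input bits, where $\ell_0\geq1$ is a constant. Let bits $1$ and $2$ indicate the accepting and the rejecting state; both vanish in $\omega_0$. Along the orbit $\omega_j=\Gamma^j(\omega_0)$, the bit of the wrong answer is always $0$, and the bit of the right answer is $1$ for $j\geq2^\ell$.

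The polynomial $r(t)=3t^2-2t^3$ maps $[-\frac12,\frac32]$ into $[0,1]$. It at least halves the distance to $0$, or to $1$, when that distance is at most $1/8$. The multilinear extension of $\Gamma$ maps $[0,1]^\ell$ into itself and is $\ell_0$-Lipschitz there in the maximum norm. Let $\widetilde\Gamma$ be this extension applied after $\ell_0$ iterations of $r$. Then $\widetilde\Gamma$ has bounded degree, maps $[-\frac12,\frac32]^\ell$ into $[0,1]^\ell$, and satisfies
\begin{equation}\label{eq:round}
 \omega\in\{0,1\}^\ell,\quad\|y-\omega\|_\infty\leq\tfrac18\quad\Longrightarrow\quad
 \|\widetilde\Gamma(y)-\Gamma(\omega)\|_\infty\leq\tfrac1{16}.
\end{equation}
With $\chi(t)=(3(1+t)/4)^{32}$, consider the system
\[
 \dot v_1=v_2,\quad \dot v_2=-v_1,\quad
 \dot y=\chi(v_1)\bigl(\widetilde\Gamma(z)-y\bigr),\quad
 \dot z=\chi(-v_1)\bigl(\widetilde\Gamma(y)-z\bigr).
\]
Its initial point is $(0,1,\omega_0,\omega_0)$, its horizon is $T=2^{\ell+3}$, and its tolerance is $\delta_0=10^{-3}/(1+T)$. We call $y$ and $z$ the registers.

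Take a $\delta_0$-solution. Since rotations are isometries, $v$ stays within $10^{-3}$ of $(\sin t,\cos t)$. While the registers lie in $[-\frac12,\frac32]^\ell$, their targets lie in $[0,1]^\ell$. As $\chi\geq0$, the distance of each register coordinate from $[0,1]$ then grows at rate at most $\delta_0$. It therefore never exceeds $10^{-3}$, and the system is confined with radius $2\ell+2$.

On $I_j=[j\pi,(j+1)\pi]$, call $y$ active and $z$ passive if $j$ is even, and exchange the roles if $j$ is odd. The rate $\chi$ of the passive register is below $2\cdot10^{-4}$, so each of its coordinates moves by less than $1/100$ on $I_j$. The rate of the active register exceeds $10$ when $|\sin t|\geq1/2$, so its integral over $I_j$ exceeds $20$.

We claim that at time $j\pi$ the passive register is within $1/10$ of $\omega_j$ in the maximum norm. This is true for $j=0$. If it holds for $j$, that register stays within $0.11$ of $\omega_j$ on $I_j$. By \eqref{eq:round}, the target of the active register stays within $1/16$ of $\omega_{j+1}$. By variation of constants, the active register is a convex combination of its value at time $j\pi$ and its subsequent targets, up to an error $\pi\delta_0<10^{-3}$. At the end of $I_j$, the weight of the first term is below $e^{-20}$. This proves the claim for $j+1$.

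The same convex combination shows that a bit which vanishes along the whole orbit stays below $1/8$ in both registers. Hence $\iota(y_1-y_2)\geq-0.126$ at all times. At time $(2^\ell+1)\pi\leq T$, the claim gives $\iota(y_1-y_2)\geq0.9-0.125$.

Now apply Theorem~\ref{thm:cubic}. The functional $y_1-y_2$ composed with $\Pi$ is affine and vanishes at zero, so it equals $\langle o,\cdot\rangle$ for a rational $o$. The simulation changes its value by at most $2\delta_0$, which proves $(a)$ and $(b)$.
\end{proof}

\section{Applications to $\ell_p$-Regularized Least Squares}\label{sec:04}

\subsection{Iteration Bounds}

In this subsection the constants in $O(\cdot)$ depend only on $p$, $\lo$ and $\hi$.

\begin{proposition}\label{prop:bounds}
Assume {\rm(H)}. There is $c_0\in(0,1)$, depending only on $p$, $\lo$ and $\hi$, with the following property. Let $0<\varepsilon\leq a$, let $\{x_k\}$ be a $c_0\varepsilon$-run, and let $k_*$ be the first index with $\|x_{k+1}-x_k\|\leq\varepsilon$. Put $\ell=\log(2+\|c\|/a)$. Then $\|x_k\|=O(\|c\|+a\sqrt n)$ for all $k$, and:
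\begin{enumerate}
\item[$(a)$] $k_*=O(\ell+na^2/\varepsilon^2)$, and the sign pattern changes $O(\ell+n)$ times before $k_*$;
\item[$(b)$] if $\lo>p/2$, then $k_*=O\bigl(\ell+n\log(2na/\varepsilon)\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\overline x=G^{-1}c$ and $d_k=x_{k+1}-x_k$. Lemma~\ref{lem:prox} gives
\[
 \|x_{k+1}-\overline x\|\leq(1-\lo)\|x_k-\overline x\|+2\tau\sqrt n .
\]
This proves the bound on $\|x_k\|$. It also gives an index $k'=O(\ell)$ such that $\|x_k-\overline x\|=O(a\sqrt n)$ for $k\geq k'$. For these $k$, subadditivity of $|t|^p$ and H\"older's inequality yield
\begin{equation}\label{eq:range}
 |\Phi(x_k)-\Phi(\overline x)|\leq\tfrac12\|x_k-\overline x\|^2+\varrho\,n^{1-p/2}\|x_k-\overline x\|^p=O(na^2).
\end{equation}

$(a)$ Comparing $x_{k+1}$ with $x_k$ in the proximal problem gives
\begin{equation}\label{eq:descent}
 \Phi(x_{k+1})\leq\Phi(x_k)-\frac{1-\hi}2\|d_k\|^2+\|e_k\|\,\|d_k\|.
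\end{equation}
Take $c_0\leq(1-\hi)/4$. Every step before $k_*$ then lowers $\Phi$ by at least $(1-\hi)\|d_k\|^2/4$. By \eqref{eq:range}, we obtain $\sum_{k'\leq k<k_*}\|d_k\|^2=O(na^2)$. Each term exceeds $\varepsilon^2$, and a term at which the sign pattern changes is at least $a^2$.

$(b)$ Put $\kappa_0=(1-\lo)/(1-p/2)<1$, and take $c_0\leq(1-\kappa_0)/8$ as well. Suppose that $k<k_*$ and that $x_{k+1}$ and $x_{k+2}$ have the same sign pattern. By \eqref{eq:J},
\[
 \|d_{k+1}\|\leq\frac{\|(I-G)d_k+e_{k+1}-e_k\|}{1-p/2}
 \leq\kappa_0\|d_k\|+4c_0\varepsilon\leq\frac{1+\kappa_0}2\|d_k\|.
\]
Since $\|d_k\|=O(a\sqrt n)$ for $k\geq k'$, a stretch of constant sign pattern between $k'$ and $k_*$ has length $O(\log(2na/\varepsilon))$. By the proof of $(a)$, there are $O(n)$ such stretches.
\end{proof}

\subsection{The Instance and the Simulation}\label{sec:instance}

We first write a cubic form as a sum of cubes on a subspace orthogonal to $\one$.

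\begin{lemma}\label{lem:cubes}
Given a rational cubic form $\Psi_3$ on $\R^d$, one can compute in polynomial time a rational $N\times d$ matrix $E$ and a rational $\vartheta>0$ such that
\[
 E^\top E=I,\qquad E^\top\one=0,\qquad E^\top(E\xi)^2=\vartheta\,\nabla\Psi_3(\xi)\quad\text{for all }\xi.
\]
\end{lemma}

\begin{proof}
After multiplying by a positive integer, assume that $\Psi_3$ has integer coefficients. Write each of its terms as $l_1l_2l_3$, where each $l_i$ is an integer multiple of a coordinate. The four linear forms
\[
 l_1+l_2+l_3,\qquad l_1-l_2-l_3,\qquad -l_1+l_2-l_3,\qquad -l_1-l_2+l_3
\]
have sum zero, sum of squares $4(l_1^2+l_2^2+l_3^2)$, and sum of cubes $24\,l_1l_2l_3$. Collecting them over all terms gives forms with sum zero, sum of cubes $24\Psi_3$, and sum of squares $4\sum_in_i\xi_i^2$, where the $n_i$ are integers.

Choose a positive integer $n_0$ with $n_0^2\geq\max_in_i$. The binary expansion of $n_0^2-n_i$ writes $4(n_0^2-n_i)$ as a sum of polynomially many numbers of the form $2\cdot4^j$. For each of them, append the pair of forms $\pm2^j\xi_i$. This changes neither the sum nor the sum of cubes, and the sum of squares becomes $4n_0^2\|\xi\|^2$. Let the rows of $E$ be these forms divided by $2n_0$. Then $\sum_i(E\xi)_i^3$ is a positive rational multiple of $\Psi_3(\xi)$, and differentiation gives the last identity.
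\end{proof}

Assume that $\lo<p/2$. Fix a rational $\lambda$ with $\lo<\lambda<\min\{\hi,p/2\}$, and set $\varrho=\lambda/(p(1-p))$. Then $a=(2\lambda/p)^{1/(2-p)}$ and $J'(t)=1-\lambda t^{p-2}$. In particular,
\begin{equation}\label{eq:inflection}
 \begin{gathered}
 2\lambda<a<1,\qquad a<\tau<J(1),\\
 J(1+u)=J(1)+(1-\lambda)u+\alpha u^2+O(|u|^3)\quad\text{as }u\to0,
 \end{gathered}
\end{equation}
where $\alpha=\lambda(2-p)/2$. The assumption $\lambda<p/2$ is what gives $a<1$. It places the inflection point $t=1$ of $\lambda t^2/2+\varrho t^p$ in the interior of the range of the proximity operator.

Let $(-\nabla\Psi,0,T,R,\delta)$ be a confined system with
\[
 \Psi(\xi)=\Psi_3(\xi)+\tfrac12\langle B\xi,\xi\rangle+\langle q,\xi\rangle+\Psi(0),
\]
where $\Psi_3$ is a cubic form and $B$ is symmetric. Let $o$ be a rational vector. Take $E$ and $\vartheta$ from Lemma~\ref{lem:cubes}, and put $\gamma=\alpha\vartheta$.

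We choose two parameters, in this order. The first is a small power of two $\sigma$ for which $\sigma^p$ is rational. The second is a large integer $K$. Put
\[
 X=\sigma^{-5},\qquad \eta=\frac{(1-\lambda)T}{\gamma K}\leq\sigma^5,\qquad \varepsilon=\eta^3,\qquad k_0=\lceil\eta^{-1/2}\rceil,
\]
and compute a rational $\widehat\tau$ with
\begin{equation}\label{eq:tauhat}
 \bigl|\widehat\tau-(\tau-\tfrac12\sigma^5\eta)\bigr|\leq\eta^2 .
\end{equation}
The constants in $O(\sigma^j)$ are independent of $\sigma$ and $\eta$. Those in $O(\eta^j)$ may depend on $\sigma$.

The instance has dimension $n=N+3$. We write a point as
\[
 x=(X+w,\ s_-,\ s_+,\ \one+u),\qquad u\in\R^N .
\]
The last $N$ coordinates, which we call \emph{working} coordinates, carry the simulation. The first coordinate brings them from zero to the inflection point. The \emph{switches} $s_-$ and $s_+$ record the answer. Define $Y=(Y_1,Y_2,Y_3,Y_W)$ by
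\begin{equation}\label{eq:instance}
\begin{aligned}
 Y_1&=J(X)+(1-\lambda-\sigma^4)w-\sigma^5\langle\one,u\rangle+\lambda\sigma^5(s_-+s_+),\\
 Y_2&=\widehat\tau+(1-\lambda)s_--\sigma\langle\one,u\rangle-\sigma^2s_+-\sigma^5\langle Eo,u\rangle+\lambda\sigma^5w,\\
 Y_3&=\widehat\tau+(1-\lambda)s_+-\sigma^2s_--\sigma^3\langle\one,u\rangle+\sigma^5\langle Eo,u\rangle+\lambda\sigma^5w,\\
 Y_W&=J(1)\one+(1-\lambda)u-(\sigma s_-+\sigma^3s_++\sigma^5w)\one-\sigma^4(I-EE^\top)u\\
 &\qquad+\sigma^5(s_+-s_-)Eo-\gamma E(\eta BE^\top u+\eta^2q).
\end{aligned}
\end{equation}
This map is affine and rational, and its linear part is symmetric. Thus $Y(x)=x-Gx+c$ with
\begin{equation}\label{eq:G}
 G=G^\top,\qquad \|G-\lambda I\|=O(\sigma).
\end{equation}
In particular, (H) holds for small $\sigma$.

Put $z=(w,u)$ and $z^\circ=(X,\one)$. When both switches vanish,
\begin{equation}\label{eq:reduced}
 (Y_1,Y_W)=J(z^\circ)+\bigl((1-\lambda)I-M\bigr)z-\gamma\bigl(0,\,E(\eta BE^\top u+\eta^2q)\bigr),
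\end{equation}
where
\[
 Mz=\bigl(\sigma^4w+\sigma^5\langle\one,u\rangle,\ \sigma^5w\one+\sigma^4(I-EE^\top)u\bigr).
\]
Since $E^\top\one=0$, the symmetric matrix $M$ vanishes on $\mathcal V=\{0\}\times\operatorname{range}E$. For small $\sigma$, its eigenvalues on $\mathcal V^\perp$ lie in $[\sigma^4/2,2\sigma^4]$.

\begin{lemma}[Arrival at the inflection point]\label{lem:start}
In every $\varepsilon$-run, the switches vanish for $1\leq k\leq k_0$, the other coordinates are positive for $2\leq k\leq k_0$, and $z_{k_0}=O(\eta^{3/2})$.
\end{lemma}

\begin{proof}
We compare the run with the sequence defined by $\overline z_1=-z^\circ$ and
\begin{equation}\label{eq:reference}
 z^\circ+\overline z_{k+1}=J^{-1}\Bigl(J(z^\circ)+\bigl((1-\lambda)I-M\bigr)\overline z_k\Bigr).
\end{equation}
Put $\overline t=J(1)/\lambda$. We claim that, for $k\geq2$,
\[
 \overline z_k=(-W_k,\,t_k\one),\qquad 0\leq W_k\leq X,\qquad 0\leq t_k\leq\overline t .
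\]
At a point $(-W,t\one)$, the first entry of the argument of $J^{-1}$ and its remaining entries are, respectively,
\[
 J(X)-(1-\lambda-\sigma^4)W-\sigma^5Nt,\qquad J(1)+(1-\lambda-\sigma^4)t+\sigma^5W.
\]
For small $\sigma$, they lie in $[\lambda X,J(X)]$ and $[J(1),1+\overline t\,]$, both at $(W,t)=(X,-1)$ and on $[0,X]\times[0,\overline t\,]$. Since $J^{-1}$ is increasing and $J^{-1}(y)\leq y$, the claim follows.

All entries of the argument in \eqref{eq:reference} are thus at least $J(1)$, and $J^{-1}$ is $(1-\lambda)^{-1}$-Lipschitz on $[J(1),\infty)$. As $\overline z_k\in\mathcal V^\perp$, we get $\|\overline z_{k+1}\|\leq(1-\sigma^4/2)\|\overline z_k\|$. Hence $\overline z_{k_0}=O(\eta^{3/2})$.

At $\overline z_1$, with zero switches, the inputs $Y_2$ and $Y_3$ equal $\widehat\tau-\lambda+O(\sigma)$. At $\overline z_k$ for $k\geq2$, they lie between $\widehat\tau-\lambda-O(\sigma)$ and $\widehat\tau$. Since $\lambda<\tau/2$, they belong to $[\tau/4,\widehat\tau]$ for all $k$.

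Now let $\Delta_k=\|z_k-\overline z_k\|$, so that $\Delta_1=0$. Suppose that $\Delta_k\leq\eta^{4/3}$ and that the switches vanish at index $k$. The switch inputs, including the error $e_k$, differ from those just considered by $O(\eta^{4/3})$. By \eqref{eq:tauhat} they lie in $(0,\tau)$, so the switches vanish at index $k+1$. By \eqref{eq:reduced} and $\overline z_k\in\mathcal V^\perp$, the other inputs differ from the argument in \eqref{eq:reference} by a vector of norm at most $(1-\lambda)\Delta_k+O(\eta^2)$. These inputs are therefore at least $J(1)-O(\eta^{4/3})>\tau$. In this range the derivative of $J^{-1}$ is at most $(1+O(\eta^{4/3}))/(1-\lambda)$, so
\[
 \Delta_{k+1}\leq\Delta_k+O(\eta^2).
\]
By induction, $\Delta_k=O(k_0\eta^2)=O(\eta^{3/2})\leq\eta^{4/3}$ for $k\leq k_0$, when $\eta$ is small.
\end{proof}

For $k\geq k_0$, decompose
\[
 z_k=\eta\,(0,E\xi_k)+v_k,\qquad \xi_k=\eta^{-1}E^\top u_k,\qquad v_k\in\mathcal V^\perp .
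\]
Let $\xi(\cdot)$ be the piecewise affine path with $\xi(jT/K)=\xi_{k_0+j}$.

\begin{proposition}[Simulation by the iterates]\label{prop:simulation}
Let $k_0\leq k\leq k_0+K$, and suppose that the switches of an $\varepsilon$-run vanish at all indices up to $k$. Then $\xi(\cdot)$ is a $\delta$-solution on $[0,(k-k_0)T/K]$, and $\|v_k\|\leq\eta^{4/3}$. The first coordinate and the working coordinates of $x_{k+1}$ are positive, and
\begin{equation}\label{eq:readout}
 \begin{aligned}
 Y_2(x_k)&=\tau+\sigma^5\eta\bigl(-\langle o,\xi_k\rangle-\tfrac12\bigr)+O(\eta^{4/3}),\\
 Y_3(x_k)&=\tau+\sigma^5\eta\bigl(\langle o,\xi_k\rangle-\tfrac12\bigr)+O(\eta^{4/3}).
 \end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
We argue by induction on $k$. Lemma~\ref{lem:start} gives $\xi_{k_0}=O(\eta^{1/2})$ and $v_{k_0}=O(\eta^{3/2})$, so the first two assertions hold at $k_0$.

Suppose that they hold at $k$. Confinement gives $\|\xi_k\|\leq R$, hence $z_k=O(\eta)$. Formula \eqref{eq:readout} follows from \eqref{eq:tauhat}, \eqref{eq:instance} and $E^\top\one=0$. By \eqref{eq:reduced}, the other inputs equal $J(z^\circ)+O(\eta)$ and exceed $\tau$. The corresponding coordinates of $x_{k+1}$ are therefore positive, $z_{k+1}=O(\eta)$, and
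\begin{equation}\label{eq:step}
 J(z^\circ+z_{k+1})-J(z^\circ)=(1-\lambda)z_k-Mv_k-\gamma\eta^2\bigl(0,E(B\xi_k+q)\bigr)+O(\eta^3).
\end{equation}
By \eqref{eq:inflection}, the working part of the left-hand side is $(1-\lambda)u_{k+1}+\alpha u_{k+1}^2+O(\eta^3)$. It follows that $u_{k+1}=u_k+O(\eta^{4/3})$, and so
\[
 u_{k+1}^2=\eta^2(E\xi_k)^2+O(\eta^{7/3}).
\]
Multiply the working part of \eqref{eq:step} by $E^\top$. The term $Mv_k\in\mathcal V^\perp$ disappears. Lemma~\ref{lem:cubes} and $\gamma=\alpha\vartheta$ give
\[
 (1-\lambda)\eta\,(\xi_{k+1}-\xi_k)=-\gamma\eta^2\nabla\Psi(\xi_k)+O(\eta^{7/3}),
\]
that is,
\[
 \frac{\xi_{k+1}-\xi_k}{T/K}=-\nabla\Psi(\xi_k)+O(\eta^{1/3}).
\]
On the new segment, $\xi(t)=\xi_k+O(\eta)$. Thus the path remains a $\delta$-solution if $k<k_0+K$ and $\eta$ is small.

It remains to project \eqref{eq:step} onto $\mathcal V^\perp$. The first entry of its left-hand side is $J'(t)w_{k+1}$ for some $t\geq1$, and $J'(t)\geq1-\lambda$. Therefore
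\[
 (1-\lambda)\|v_{k+1}\|\leq\bigl\|\bigl((1-\lambda)I-M\bigr)v_k\bigr\|+O(\eta^2).
\]
Hence $\|v_{k+1}\|\leq(1-\sigma^4/2)\eta^{4/3}+O(\eta^2)\leq\eta^{4/3}$, which closes the induction.
\end{proof}

\begin{corollary}[Universality below the threshold]\label{cor:universal}
Assume $\lo<p/2$ and fix $D\geq2$. From a confined system $(f,y_0,T,R,\delta)$ of degree at most $D$, one can compute in polynomial time an instance satisfying {\rm(H)}, integers $k_0$ and $K$, a rational $\varepsilon>0$ and an affine map $P$ with the following property. Every $\varepsilon$-run has constant sign pattern for $2\leq k\leq k_0+K$, and there is a $\delta$-solution $y$ on $[0,T]$ such that
\[
 \|P(x_{k_0+j})-y(jT/K)\|\leq\delta,\qquad 0\leq j\leq K.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cubic}, and then the construction above with $o=0$. By \eqref{eq:readout}, the switches stay at zero up to index $k_0+K$. Take $P(x)=\Pi(\eta^{-1}E^\top u)$.
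\end{proof}

\subsection{Support Identification and the Threshold}

We now follow the run after a switch has become nonzero. Put $x^\circ=(X,0,0,\one)$. From \eqref{eq:instance} we have $\|Y(x^\circ)-x^\circ\|+\varepsilon\leq2\tau\sqrt n$. Together with Lemma~\ref{lem:prox} and \eqref{eq:G}, this gives
\[
 \|x_{k+1}-x^\circ\|\leq(1-\lambda/2)\|x_k-x^\circ\|+3\tau\sqrt n .
\]
Hence the closed ball $\mathcal B$ with center $x^\circ$ and radius $6\tau\sqrt n/\lambda$ is invariant. It contains $x_k$ for $k\geq k_0$, and it contains every fixed point $x\in\Prox(Y(x))$. Its radius does not depend on $\sigma$ or $\eta$. On $\mathcal B$, and with the errors $e_k$ included, we have $Y_1>X/2>\tau$ and
\begin{equation}\label{eq:coarse}
\begin{aligned}
 Y_2&=\tau+(1-\lambda)s_--\sigma\langle\one,u\rangle+O(\sigma^2),\\
 Y_3&=\tau+(1-\lambda)s_+-\sigma^2s_-+O(\sigma^3),\\
 Y_W&=J(1)\one+(1-\lambda)u-(\sigma s_-+\sigma^3s_+)\one+O(\sigma^4).
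\end{aligned}
\end{equation}

\begin{lemma}[The final support]\label{lem:final}
Let $\Psi$ and $o$ be given by Proposition~\ref{prop:machine}. The instance \eqref{eq:instance} has $\varepsilon$-stable support $\{1,2,3\}$ if the word is accepted, and $\{1,2\}$ if it is rejected. All iterates of an $\varepsilon$-run are nonnegative.
\end{lemma}

\begin{proof}
Call $s_+$ the correct switch if $\iota=1$, and $s_-$ if $\iota=-1$. While both switches vanish and $k_0\leq k\leq k_0+K$, Proposition~\ref{prop:machine}$(a)$ and \eqref{eq:readout} keep the input of the other switch in $(0,\tau)$. Suppose that both switches vanish up to index $k_0+K+1$. Then $\xi(\cdot)$ is a $\delta$-solution on $[0,T]$. Since it is piecewise affine, Proposition~\ref{prop:machine}$(b)$ holds at one of its nodes. There the input of the correct switch exceeds $\tau$, a contradiction. Thus, at some index $k_1>k_0$, the correct switch is at least $a$, the other switch is zero, and the remaining coordinates are positive. All iterates up to $k_1$ are nonnegative.

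From index $k_1$ on we use \eqref{eq:coarse}, with $\sigma$ small. At a nonnegative point of $\mathcal B$ all inputs are positive, so the iterates stay nonnegative. The first coordinate stays positive. A switch that is at least $a$ has input at least $\tau+(1-\lambda)a-O(\sigma)>\tau$, so it stays at least $a$ forever.

It follows that every working coordinate has input at most $J(1)+(1-\lambda)u_i-\sigma^3a/2$. Convexity of $J$ gives $J(1+t)\geq J(1)+(1-\lambda)t$ for $t>-1$. Hence the next value of that coordinate is either zero or smaller than its present value by at least $\sigma^3a/2$. All working coordinates therefore reach zero and remain there. From then on $u=-\one$, so $Y_2\geq\tau+\sigma N-O(\sigma^2)>\tau$, and $s_-$ is positive in both cases.

If the word is accepted, we have seen that $s_+$ stays positive. If it is rejected, then $s_-\geq a$ for $k\geq k_1$. Whenever $s_+=0$, this gives $Y_3\leq\tau-\sigma^2a+O(\sigma^3)<\tau$, so $s_+$ stays at zero.
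\end{proof}

\begin{lemma}[The global minimizer]\label{lem:global}
For the instance \eqref{eq:instance}, $\Phi$ has a unique global minimizer $x^*$. It is the only nonnegative fixed point with support $\{1,2,3\}$.
\end{lemma}

\begin{proof}
A global minimizer $x^*$ exists by coercivity. Applying \eqref{eq:descent} to an exact step from $x^*$ shows that $x^*$ is a fixed point, so $x^*\in\mathcal B$. In particular, its first coordinate is at least $X/2$. Its $i$th coordinate minimizes
\[
 t\mapsto\tfrac12G_{ii}t^2-y_it+\varrho|t|^p,\qquad y_i=Y_i(x^*)-(1-G_{ii})x_i^* .
\]
By \eqref{eq:G} and \eqref{eq:coarse}, $G_{ii}=\lambda+O(\sigma)$. Moreover, $y_i=\tau+O(\sigma)$ for the switches, and $y_i=\lambda+\varrho p+O(\sigma)$ for the working coordinates.

The function $j(t)=J(t)-(1-\lambda)t=\lambda t+\varrho pt^{p-1}$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. Its mean over $(0,t)$ is $\lambda t/2+\varrho t^{p-1}$. Together with \eqref{eq:J}, this gives
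\[
 \lambda+\varrho p=j(1)<\tau_\lambda<\tau .
\]
For small $\sigma$, Lemma~\ref{lem:prox} shows that the switches of $x^*$ are positive and its working coordinates vanish.

Let now $x$ be any nonnegative fixed point with support $\{1,2,3\}$. Then $s_\pm\geq a$ and $j(s_\pm)=\tau+O(\sigma)$. There is a constant $t_0>1$ such that $j\leq j(a)=\tau-(1-\lambda)a$ on $[a,t_0]$. For small $\sigma$, the three nonzero coordinates of $x$ thus exceed $t_0$. On $[t_0,\infty)^3$, the restriction of $\Phi$ has Hessian at least $(\lambda-\lambda t_0^{p-2}-O(\sigma))I\succ0$. It has at most one stationary point there, so $x=x^*$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Complexity threshold for support identification]\label{thm:main}
Fix rational numbers $p\in(0,1)$ and $0<\lo<\hi<1$.
\begin{enumerate}
\item[$(a)$] \textsc{Support}$(p,\lo,\hi)$ can be solved in polynomial space.
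\item[$(b)$] If $\lo>p/2$, it can be solved in polynomial time.
\item[$(c)$] If $\lo<p/2$, it is PSPACE-hard under polynomial-time many-one reductions. More precisely, consider the instances satisfying {\rm(H)} for which $F$ has a unique global minimizer $x^*$ and $\operatorname{supp}(x^*)=\{1,2,3\}$. It is PSPACE-hard to distinguish the following two cases:
\begin{enumerate}
\item[{\rm(i)}] the $\varepsilon$-stable support is $\{1,2,3\}$, and every exact run converges to $x^*$;
\item[{\rm(ii)}] the $\varepsilon$-stable support is $\{1,2\}$, so no exact run converges to $x^*$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent$(a)$ and $(b)$. Decreasing $\varepsilon$ preserves the promise and the answer, so assume $\varepsilon\leq a$. We generate a $(c_0\varepsilon/2)$-run on a grid of rational mesh $\epsilon\leq c_0\varepsilon/(2n)$. Compute a rational $\widetilde\tau\in(\tau,\tau+\epsilon]$. For a scalar input $y$ with $|y|\leq\widetilde\tau$, output zero. Otherwise, find by bisection a grid point in $[J^{-1}(|y|),J^{-1}(|y|)+\epsilon]$ and give it the sign of $y$. This takes polynomial time because $p$ is a fixed rational number. Since $0<J'<1$ on $[a,\infty)$, the output is an exact proximal point for an input within $\epsilon$ of $y$.

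Stop at the first $k$ with $\|x_{k+1}-x_k\|\leq\varepsilon/2$. By Proposition~\ref{prop:bounds}, this happens after finitely many steps, and after polynomially many if $\lo>p/2$. The same proposition bounds the iterates, so they have polynomial bit length. Since $\|Y(x_{k+1})-Y(x_k)\|\leq\varepsilon/2$, we have $x_{k+1}\in\Prox(Y(x_{k+1})+e)$ for some $e$ with $\|e\|\leq\varepsilon$. Extending the sequence constantly therefore gives an $\varepsilon$-run. By the promise, $S=\operatorname{supp}(x_{k+1})$.

\medskip
\noindent$(c)$ Given a word, apply Proposition~\ref{prop:machine}, form the instance \eqref{eq:instance}, and convert it to rational data $(A,b,\rho,\beta)$ as in Section~\ref{sec:02}. This takes polynomial time, and (H) holds by \eqref{eq:G}. Lemmas~\ref{lem:final} and~\ref{lem:global} give the stable support and the global minimizer.

It remains to prove convergence when the word is accepted. An exact run is bounded, and $x_{k+1}-x_k\to0$ by \eqref{eq:descent}. Since $\Prox$ has a closed graph, every accumulation point is a fixed point. Such a point is nonnegative and has support $\{1,2,3\}$, because the nonzero coordinates of the iterates are at least $a$. By Lemma~\ref{lem:global}, it equals $x^*$.
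\end{proof}

The step size is usually prescribed as a fraction of $1/L$. The threshold then becomes a bound on the condition number.

\begin{corollary}[Prescribed step size]\label{cor:step}
Fix rational numbers $p,\theta\in(0,1)$ and $Q>1$, and restrict the support problem to instances with $\beta=\theta/L$ and $L/\mu\leq Q$. It can be solved in polynomial time if $Q<2\theta/p$, and it is PSPACE-complete if $Q>2\theta/p$. In particular, if $\theta\leq p/2$, it is PSPACE-complete for every $Q>1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\lo=\theta/Q$ and $\hi=\theta$. To obtain $\beta L=\theta$ in the hard instances, append an uncoupled coordinate with diagonal entry $\theta$ in $G$ and entry $0$ in $c$. Since $\varepsilon<\tau$, this coordinate vanishes along every $\varepsilon$-run.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}$(c)$ is a worst-case statement about high accuracy. By Proposition~\ref{prop:bounds}$(a)$, the stable support can always be computed under (H) in time polynomial in the input size and in $a/\varepsilon$, so it matters that the tolerance is written in binary. Moreover, the hardness concerns the point selected by \eqref{eq:pg}. In the hard instances the global minimizer itself solves a strongly convex problem in three variables.
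\end{remark}

\section{Conclusions}\label{sec:05}

For power-regularized least squares with a fixed spectral interval, finite support identification covers two different situations. When $\beta\mu$ is bounded below by a constant greater than $p/2$, polynomially many iterations reveal any stable support. When smaller values than $p/2$ are allowed, the iteration can carry out a polynomial-space computation inside one orthant. Its stable support is then PSPACE-complete to determine, and its convergence to the global minimizer is PSPACE-hard to decide. The mechanism is the simulation of polynomial differential equations by cubic gradient flows, which does not involve the penalty and may apply to other descent methods.

We have not decided the borderline case $\lo=p/2$. It would also be useful to know whether a small random perturbation of $b$ makes the identification time polynomial below the threshold.

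\begin{thebibliography}{99}

\bibitem{AZ} A.A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, \emph{Adv. Math.} 397 (2022), 108119.

\bibitem{ABS} H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods, \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{Bra} M.S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, \emph{Theoret. Comput. Sci.} 138 (1995), 67--100.

\bibitem{BLY} J.M.M. Brito, F. Lara, J. Yuan, A proximal gradient method for nonconvex nonsmooth optimization with applications, arXiv:2610.32750 (2026).

\bibitem{CRW} V. Chatziafratis, T. Roughgarden, J.R. Wang, On the computational power of online gradient descent, \emph{Proc. COLT} (2019).

\bibitem{CGWY} X. Chen, D. Ge, Z. Wang, Y. Ye, Complexity of unconstrained $L_2$-$L_p$ minimization, \emph{Math. Program.} 143 (2014), 371--383.

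\bibitem{FGHS} J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, \emph{Proc. STOC} (2024); arXiv:2311.13738.

\bibitem{FS} J. Fearnley, R. Savani, The complexity of the simplex method, \emph{Proc. STOC} (2015).

\bibitem{GCB} D.S. Gra\c{c}a, M.L. Campagnolo, J. Buescu, Computability with polynomial differential equations, \emph{Adv. Appl. Math.} 40 (2008), 330--349.

\bibitem{HLMY} Y. Hu, C. Li, K. Meng, X. Yang, Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems, arXiv:1708.07010 (2017).

\bibitem{Jar} F. Jarre, On Nesterov's smooth Chebyshev--Rosenbrock function, \emph{Optim. Methods Softw.} 28 (2013), 478--484.

\bibitem{KJ} J. Kurzweil, J. Jarn\'{\i}k, Limit processes in ordinary differential equations, \emph{Z. Angew. Math. Phys.} 38 (1987), 241--256.

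\bibitem{NSH} J. Nutini, M. Schmidt, W. Hare, ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern?, \emph{Optim. Lett.} 13 (2019), 645--655.

\bibitem{RW} T. Roughgarden, J.R. Wang, The complexity of the $k$-means method, \emph{Proc. ESA} (2016).

\bibitem{SO} J. \v{S}\'{\i}ma, P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, \emph{Neural Comput.} 15 (2003), 693--733.

\bibitem{XCXZ} Z. Xu, X. Chang, F. Xu, H. Zhang, $L_{1/2}$ regularization: a thresholding representation theory and a fast solver, \emph{IEEE Trans. Neural Netw. Learn. Syst.} 23 (2012), 1013--1027.

\bibitem{ZLX} J. Zeng, S. Lin, Z. Xu, Sparse regularization: convergence of iterative jumping thresholding algorithm, \emph{IEEE Trans. Signal Process.} 64 (2016), 5106--5118.

\end{thebibliography}

\end{document}
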